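# On the Optimality of Top-Down Decision Tree Learning among All Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Mansour proved that top-down decision tree algorithms amplify an advantage $\gamma$ over random guessing to error $\epsilon$ with trees of size $(1/\epsilon)^{O(1/\gamma^2)}$. Other boosting algorithms are exponentially more efficient, but the top-down algorithms assume less: they need weak hypotheses only on the balanced distributions at the leaves of decision trees. We ask whether *any* algorithm can do better under this weaker assumption, and prove that none can. For each fixed $\gamma$, the number of examples required is $(1/\epsilon)^{\kappa+1}$ up to logarithmic factors, where $\kappa=2/\log_2(1/(1-4\gamma^2))$, and a top-down algorithm attains this bound. The lower bound applies to learners that know the input distribution, have unlimited time, and use any representation.

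We then determine how much more must be assumed to escape the exponential cost. Suppose that there are $n$ node functions, and that weak hypotheses exist on every union of $k$ leaves. If $k$ is below a small multiple of $\log(n)/\gamma^2$, then $(1/\epsilon)^{\Omega(1/\gamma^2)}$ examples are still required. If $k$ is above a large multiple of the same quantity, polynomially many suffice.

## 1 Introduction

The analysis of Kearns and Mansour [8] made boosting a standard explanation for the success of programs such as C4.5 and CART. It also suggests that these programs are rather poor boosters. If the functions labeling the tree nodes have advantage $\gamma$ on every distribution, then a vote of $O(\log(1/\epsilon)/\gamma^2)$ of them has error $\epsilon$ [7], while a tree may need $(1/\epsilon)^{\Omega(1/\gamma^2)}$ nodes. Kearns and Mansour trace the disparity to representation: trees are bad at computing majorities.

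Their paper makes a second observation that complicates this comparison. The analysis needs weak hypotheses only on distributions obtained by conditioning on a leaf of some tree and giving the two labels equal weight. They argue that a weakening of this kind is the right setting for top-down algorithms. We call it the *Leaf Assumption*. Taken together, the two observations raise a question that seems not to have been asked: under the assumption that the analysis really uses, is the exponential cost still the fault of the tree?

We prove that it is not. Under the Leaf Assumption, the target may contain as much information as the tree built by the top-down algorithm. Votes, branching programs and circuits therefore cannot be substantially smaller, and no learner can use substantially fewer examples. Our upper and lower bounds have the same exponent for every $\gamma$.

One might suspect that this conclusion is fragile. Mansour and McAllester [11] showed that *merging* leaves turns the top-down algorithm into a polynomial booster, provided that weak hypotheses exist at the merged nodes. We therefore also study the assumption that they exist on every union of $k$ leaves. Up to a constant factor, the exponent of the sample complexity is unaffected until $k$ reaches order $\log(n)/\gamma^2$. Within a further constant factor in $k$, the sample complexity becomes polynomial.

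The earlier lower bounds in this model concern trees [8], and use majority functions, which other methods learn easily. The closest later work is that of Blanc, Lange, Malik and Tan [2], who prove noise tolerance under essentially the Leaf Assumption. They observe that on the uniform distribution, monotone functions of $n$ variables satisfy it with $\gamma=\Omega(\log(n)/n)$. A lower bound drawn from that observation is at most $2^n=2^{O(\log(1/\gamma)/\gamma)}$. For regression, a related condition called sufficient impurity decrease is studied in [4, 12], where [12] compares the resulting rate with that of other partition-based estimators.

Several of our tools are borrowed. Functions that are arbitrary on the middle layer of the cube are a standard source of lower bounds for monotone learning (see [3]), and we pass from arbitrary labels to sample complexity as in [6]. The quantity $\log(n)/\gamma^2$ is familiar as the support size of near-optimal strategies in matrix games [1, 10], where random matrices show it to be necessary [9]. Our main task is to hide arbitrary labels while keeping a weak hypothesis at *every* leaf, or union of leaves, of *every* tree.

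## 2 Top-Down Decision Tree Learning

Fix a target function $f:X\to\{0,1\}$, a distribution $P$ on $X$, and a class $F$ of at most $n$ boolean *node functions*. For a leaf $\ell$ of a decision tree over $F$, let $w(\ell)$ be the probability of reaching $\ell$, and let $q(\ell)$ be the probability that $f=1$ given that $\ell$ is reached. Each leaf predicts its majority label.

We use the splitting criterion $G(q)=2\sqrt{q(1-q)}$ of [8], and write $Z(\ell)=w(\ell)G(q(\ell))$. Algorithm **TopDown** starts from a single leaf. At each step it splits a leaf by a function in $F$, choosing the pair that most reduces $\sum_\ell Z(\ell)$. We denote this sum after $t$ splits by $G_t$, and the error of the tree by $\epsilon_t$. Since $\min(q,1-q)\le G(q)/2$, we have $\epsilon_t\le G_t/2$.

When only a sample is available, we run **TopDown** on the empirical distribution with a simple *stopping rule*: a leaf may be split only if it contains a prescribed number of examples of each label.

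## 3 The Leaf Assumption

A *cell* is a set defined by a conjunction of conditions $h(x)=b$, with $h\in F$ and $b\in\{0,1\}$. Thus the cells are the sets of inputs that reach nodes of trees over $F$. A set $U$ is *mixed* if both labels have positive probability in $U$. The *advantage* of $h$ on a mixed set is
$$\mathrm{adv}(h,U)=\tfrac12\big(\Pr[h=1\mid U,f=1]-\Pr[h=1\mid U,f=0]\big).$$
If we condition $P$ on $U$ and give the labels equal weight, then the error of $h$ is $1/2-\mathrm{adv}(h,U)$.

**Definition 1** *Let $\gamma\in(0,1/2)$. The pair $(f,P)$ satisfies the* **$k$-Leaf Assumption** *with advantage $\gamma$ if for every mixed union $U$ of at most $k$ disjoint cells, some $h\in F$ has $\mathrm{adv}(h,U)\ge\gamma$. The* **Leaf Assumption** *is the case $k=1$.*

The case $k=1$ is exactly the assumption isolated in [8] after the first lemma of the analysis. The assumptions grow stronger with $k$, and all are implied by the usual Weak Hypothesis Assumption, which quantifies over all distributions. A node of a branching program that is reached by $k$ paths is a union of $k$ disjoint cells.

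We will sometimes write node functions with values $\pm1$. In that case the advantage is one quarter of the difference between the two conditional means of $h$.

## 4 Statement of the Main Results

Fix $\epsilon$, and consider a collection of targets that share the same $P$ and $F$. We call it *$M$-hard* if both of the following hold.

- Any learner that achieves error at most $\epsilon$ with probability greater than $6/7$ on each target, using $m$ examples and $Q$ membership queries, has $8\epsilon m+Q>M/2$. The learner may know $P$ and use unlimited time.
- Any set of hypotheses containing an $\epsilon$-approximation to each target has at least $2^{M/3}$ members.

Thus learning from examples alone takes $\Omega(M/\epsilon)$ of them, and hypotheses need $\Omega(M)$ bits in every representation. Throughout, let
$$\rho=\sqrt{1-4\gamma^2},\qquad \kappa=\frac{\ln 2}{\ln(1/\rho)}.$$
Note that $\ln(1/\rho)\ge2\gamma^2$, and that $\kappa\sim\ln 2/(2\gamma^2)$ as $\gamma\to0$.

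**Theorem 4.1** *Let $\gamma\in(0,1/2)$, and consider the Leaf Assumption with advantage $\gamma$.*

*(a) Let $\epsilon\le1/16$, and suppose that $\Lambda=1/(256\epsilon\sqrt{\ln(1/\epsilon)})$ satisfies $\Lambda^\kappa\ge16$. For some $n\le\ln(1/\epsilon)/(2\gamma^2)$, with $F$ the $n$ variables of $\{0,1\}^n$, there is an $M$-hard collection of monotone targets satisfying the assumption, where*
$$M\ge\frac{\gamma\,\Lambda^\kappa}{16\sqrt{\ln(1/\epsilon)}}.$$

*(b) For every constant $\epsilon<1/2$, achieving expected error $\epsilon$ under the assumption requires $2^{\Omega(1/\gamma^2)}$ examples or queries as $\gamma\to0$.*

*(c) Whenever the assumption holds,* **TopDown** *has $\epsilon_t\le\epsilon$ for all $t\ge(2\epsilon)^{-\kappa}/(\rho\ln2)$. With the stopping rule, it achieves error $\epsilon\le 1/2$ with probability $1-\delta$ from*
$$O\big((1/\epsilon)^{\kappa+1}\ln^3(1/\epsilon)\ln(2n/\delta)\big)$$
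*examples, where the constant depends only on $\gamma$.*

For fixed $\gamma$, parts (a) and (c) match up to logarithmic factors, in both hypothesis size and sample size. Part (b) says that even 49% error has exponential cost. Part (c) sharpens the constant in the exponent of [8] and its refinement in [13], and we include it to show that (a) is exact.

**Theorem 4.2** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $\gamma,\epsilon\le c$, let $n\ge(\ln(1/\epsilon)/\gamma)^C$, and let $k\le c\ln(n)/\gamma^2$. For some class of at most $n$ node functions, there is a $(1/\epsilon)^{c/\gamma^2}$-hard collection of targets satisfying the $k$-Leaf Assumption with advantage $\gamma$.*

*(b) Let $k\ge C\ln(2n)/\gamma^2$. Under the $k$-Leaf Assumption with advantage $\gamma$, the target is approximated to error $\epsilon/4$ by a hypothesis of*
$$B=O\big(n\,(n+\ln(1/\epsilon))^2\ln(2n)/\gamma^2\big)$$
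*bits. It can be learned to error $\epsilon$, with probability $1-\delta$ and without knowledge of $P$, from $O((B+\ln(1/\delta))/\epsilon)$ examples.*

The learner in part (b) uses exhaustive search, and we do not know whether it can be replaced by a polynomial-time algorithm. Our lower bounds use specially chosen distributions, but for small $\epsilon$ the exponential cost under the Leaf Assumption persists on the uniform distribution (Theorem 5.9 of the Appendix).

## 5 Proof of the Main Results

All of our lower bounds hide arbitrary labels on many sets of equal probability. We first record what this achieves, following [6].

**Lemma 5.1** *Let $E_1,\dots,E_M$ be disjoint sets, each of probability $\pi/M$. For $g\in\{0,1\}^M$, let $f_g$ equal $g_i$ on $E_i$ and be independent of $g$ elsewhere. For uniformly random $g$, any learner using $m$ examples and $Q$ queries has expected error at least*
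$$\frac\pi2\Big(1-\frac{\pi m+Q}{M}\Big)\tag{1}$$
*on $\bigcup_iE_i$. If $\pi\ge8\epsilon$, then the collection is $(8\epsilon M/\pi)$-hard.*

**Proof:** In expectation, at most $\pi m+Q$ of the sets contain an example or a query. Given everything the learner sees, the labels of the other sets are uniform, so each contributes $\pi/(2M)$ to the expected error. This proves (1).

If $8\epsilon m+Q\le4\epsilon M/\pi$, then $\pi m+Q\le M/2$. The error on $\bigcup_iE_i$ then has mean at least $\pi/4$ and never exceeds $\pi$. It therefore exceeds $\pi/8\ge\epsilon$ with probability at least $1/7$.

Finally, suppose that a hypothesis has mean $y_i$ on $E_i$. If it $\epsilon$-approximates $f_g$, then $\sum_i|y_i-g_i|\le M/8$. For random $g$ this sum has mean $M/2$, so by Hoeffding's inequality the event has probability at most $e^{-9M/32}\le2^{-M/3}$. □(Lemma 5.1)

### 5.1 A Distribution on Which Every Leaf Has a Good Variable.

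Let $n$ be even, let $p=1/2+\gamma$, and let $|x|$ be the number of ones in $x\in\{0,1\}^n$. The target $f_g$ is $1$ if $|x|>n/2$, is $0$ if $|x|<n/2$, and takes arbitrary values $g$ on the middle layer. Every such target is monotone. Let $P$ be proportional to the weights
$$\omega(x)=\begin{cases}p^{|x|}(1-p)^{n-|x|}&\text{if }|x|>n/2,\\ K\,(p(1-p))^{n/2}&\text{if }|x|=n/2,\\ (1-p)^{|x|}p^{n-|x|}&\text{if }|x|<n/2.\end{cases}$$
Thus the positive examples follow a $p$-biased product distribution, and the negative examples a $(1-p)$-biased one. The two agree on the middle layer, which is why $P$ reveals nothing about $g$. The next lemma shows that this layer can be overweighted by a factor of order $1/\gamma$ with no loss of advantage.

**Lemma 5.2** *If $0<K\le\rho^2/(8\gamma)$, then every $f_g$ satisfies the Leaf Assumption with advantage $\gamma$.*

**Proof:** Consider a mixed cell with $d\ge1$ free variables, and let $Y$ be the number of ones among them. The cell meets the middle layer in the set $\{Y=u\}$, for some $0\le u\le d$. Let $y_1$ and $y_0$ be the means of $Y$ over the positive and negative examples in the cell. The advantages of the free variables sum to $(y_1-y_0)/2$, so we must prove $y_1-y_0\ge2\gamma d$. Clearly $y_1\ge u\ge y_0$. We claim that
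$$y_1\ge\tau,\qquad\text{where }\tau=\min(dp,\;u+2\gamma d).\tag{2}$$

We may assume $\tau>u$, and hence $u<dp$. Let $b(j)=\binom dj p^j(1-p)^{d-j}$. Up to a common factor, the positive examples with $Y=j$ have weight $b(j)$ if $j>u$, and at most $Kb(u)$ if $j=u$. Since $(j+1)(1-p)b(j+1)=(d-j)p\,b(j)$, the following sum telescopes (this is De Moivre's identity [5]):
$$\sum_{j>u}(j-dp)\,b(j)=(d-u)p\,b(u)\ge dp(1-p)\,b(u).$$
The weighted sum of $Y-\tau$ over the positive examples is therefore at least
$$\sum_{j>u}(j-dp)\,b(j)-2\gamma dK\,b(u)\ge d\,b(u)\,(\rho^2/4-2\gamma K)\ge0,$$
which proves (2). Complementing all variables and labels gives $y_0\le\max(d(1-p),\,u-2\gamma d)$.

If $y_1\ge u+2\gamma d$ or $y_0\le u-2\gamma d$, we are done because $y_1\ge u\ge y_0$. Otherwise $y_1-y_0\ge dp-d(1-p)=2\gamma d$. □(Lemma 5.2)

**Proof of Theorem 4.1(a) and (b):** The middle layer has $M=\binom n{n/2}\ge2^n/\sqrt{2n}$ points. For $K=\rho^2/(8\gamma)$, its weight is
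$$K(\rho/2)^nM\ge\frac{\rho^{n+2}}{8\gamma\sqrt{2n}},\tag{3}$$
while the rest of the cube has weight at most $2$.

For (a), let $n\ge2$ be the largest even integer with $2^{n+2}\le\Lambda^\kappa$, or equivalently $\rho^{n+2}\ge1/\Lambda$. Then $2\gamma^2n\le\ln\Lambda\le\ln(1/\epsilon)$, so (3) is at least $32\epsilon$. The middle layer has probability at least $32\epsilon/(2+32\epsilon)\ge8\epsilon$, and we decrease $K$ until this probability equals $8\epsilon$. By Lemma 5.1 the collection is $M$-hard. The bound on $M$ follows from $2^n>\Lambda^\kappa/16$ and $\sqrt{2n}\le\sqrt{\ln(1/\epsilon)}/\gamma$.

For (b), let $\beta$ be a small constant, and let $n$ be the largest even integer at most $\beta^2/\gamma^2$. For small $\gamma$ we have $\rho^{n+2}\ge1-2\gamma^2(n+2)\ge1/2$. Hence (3) is at least $1/(23\beta)$, and the middle layer has probability at least $1-46\beta$. If $m+Q\le\beta M$, then (1) is at least $(1-46\beta)(1-\beta)/2$, which exceeds $\epsilon$ for small enough $\beta$. □(Theorem 4.1(a), (b))

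### 5.2 Hiding the Labels from Unions of Leaves.

The preceding construction fails already for $k=4$: two positive and two negative points of the middle layer may have the same sum. We could add node functions that distinguish small sets of points, but every new function also creates new cells. We avoid this circularity by splitting the input into an *address* and a string. Each hidden label belongs to one address, and the new functions read only the address. The property we need of the strings will hold for each address separately, so conditioning on the new functions cannot destroy it.

We make no effort to optimize constants. Let $\alpha=32\gamma$, and let $N$ be the largest even integer with
$$128000\,\alpha^2N\le\ln(1/\epsilon).$$
For small enough $c$ in Theorem 4.2(a), we have $\alpha\le1/2400$ and $\alpha^2N\ge4$. Write $\bar z$ for the mean of the coordinates of $z\in\{\pm1\}^N$.

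Greedily choose codewords $z^1,\dots,z^M$ of mean zero, with pairwise Hamming distances greater than $0.4N$. A ball of radius $0.4N$ has at most $2^Ne^{-N/50}$ points, so we obtain
$$M\ge e^{N/50}/\sqrt{2N}=(1/\epsilon)^{\Omega(1/\gamma^2)}.\tag{4}$$
Let $\nu_a$ be the distribution obtained by flipping each coordinate of $z^a$ independently with probability $0.1$.

The inputs are pairs $(a,z)$ with $1\le a\le M$ and $z\in\{\pm1\}^N$. Only two kinds have nonzero weight.

- The pair is *regular* if $|\bar z|\ge24\alpha$. Its weight is $K\nu_a(z)$, and its label is $1$ exactly when $\bar z>0$.
- The pair is *exceptional* if $|\bar z|\le\alpha$ and $z$ is within distance $0.15N$ of $z^a$. Its weight is $\nu_a(z)$, and its label is an arbitrary bit $g_a$.

By symmetry, every address has the same exceptional weight. By Chebyshev's inequality, this weight is at least $1-1/(\alpha^2N)-36/N\ge1/2$. Let $P$ be proportional to the weights. For $K=4/\sqrt\epsilon$, the exceptional inputs have probability at least $\sqrt\epsilon/10\ge8\epsilon$. We increase $K$ until this probability equals $8\epsilon$.

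The class $F$ consists of the $N$ coordinates of $z$ and $n'=n-N$ functions of the address, to be chosen shortly. Every cell is then the product of a set of addresses and a subcube. We call the cell *wide* if its subcube has at least $N/10$ free coordinates, and *narrow* otherwise.

**Lemma 5.3** *All exceptional inputs in a narrow cell have the same address. In a wide cell, the regular weight is at least the exceptional weight.*

**Proof:** Exceptional inputs with different addresses in a narrow cell would place two codewords within distance $0.15N+0.1N+0.15N$, which is impossible.

For a wide cell, it suffices to treat each address $a$ separately. Let $\nu$ be $\nu_a$ conditioned on the subcube, which has $d\ge N/10$ free coordinates. Since $K\ge4/\sqrt\epsilon$, we need only show that $\nu(|\bar z|\ge24\alpha)\ge\sqrt\epsilon/4$.

By symmetry, assume that $\sum_iz_i$ has nonnegative mean under $\nu$, and let $\tau=24\alpha N$. Obtain $\nu'$ from $\nu$ by raising the probability of $+1$ in each free coordinate by $\tau/d\le0.1$. Under $\nu'$ the sum has mean at least $2\tau$ and variance at most $N$, so it is at least $\tau$ with probability at least $1/2$. The second moment of $\nu'/\nu$ under $\nu$ is
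$$\Big(1+\frac{(\tau/d)^2}{0.09}\Big)^d\le e^{64000\,\alpha^2N}\le\frac1{\sqrt\epsilon}.$$
The Cauchy–Schwarz inequality now gives $\nu(\sum_iz_i\ge\tau)\ge\sqrt\epsilon/4$. □(Lemma 5.3)

Next we choose the address functions so that a combination of them can single out any $k$ addresses.

**Lemma 5.4** *Under the conditions of Theorem 4.2(a), there are $\pm1$-valued functions $h_1,\dots,h_{n'}$ of the address with the following property. For every set $S$ of at most $k$ addresses and every sign $\sigma$, there are $\lambda_i\ge0$ with $\sum_i\lambda_i\le2$ such that*
$$\Big|\sum_i\lambda_ih_i(a)-\sigma\alpha\mathbf 1_S(a)\Big|\le\alpha/8\quad\text{for all }a.$$

**Proof:** For suitable $c$ and $C$ we have $n'\ge\sqrt n$, $k\le\ln(n')/(8\alpha^2)$ and $(n')^{-1/8}\le\alpha/16$. Choose all values $h_i(a)$ independently and uniformly. Fix $S$ and $\sigma$, and let
$$R(h)=\prod_{a\in S}(1+\sigma\alpha h(a)),\qquad R'(h)=\min\big(R(h),(n')^{1/4}\big).$$
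For random $h$ we have $\mathbf E[R]=1$, $\mathbf E[R\,h(a)]=\sigma\alpha\mathbf 1_S(a)$ and $\mathbf E[R^2]\le e^{\alpha^2k}\le(n')^{1/8}$. Hence
$$\mathbf E[R-R']\le\mathbf E[R^2]/(n')^{1/4}\le\alpha/16.$$

Set $\lambda_i=R'(h_i)/n'$. It is enough that $\sum_i\lambda_i$ and each $\sum_i\lambda_ih_i(a)$ lie within $\alpha/16$ of their means. By Hoeffding's inequality, each of these requirements fails with probability at most $2\exp(-\alpha^2\sqrt{n'}/512)$. Over all $S$ and $\sigma$, the number of requirements is at most
$$2(M+1)^{k+1}=\exp\big(O(N\ln(n')/\alpha^2)\big).$$
For large enough $C$, all of them hold together with positive probability. □(Lemma 5.4)

**Lemma 5.5** *For every $g$, the target satisfies the $k$-Leaf Assumption with advantage $\gamma$.*

**Proof:** Let $U$ be a mixed union of at most $k$ disjoint cells. Let $w_b$ be the weight of the inputs in $U$ with label $b$, let $\beta_b$ be the regular fraction of this weight, and let $\mathbf E_b$ denote expectation over these inputs.

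If $\beta_0$ or $\beta_1$ is at least $1/8$, then
$$\mathbf E_1\bar z-\mathbf E_0\bar z\ge24\alpha(\beta_0+\beta_1)-2\alpha\ge\alpha,$$
and some coordinate of $z$ has advantage at least $\alpha/4\ge\gamma$.

Otherwise, suppose that $w_1\ge w_0$. The regular weight in $U$ is at most $w_1/4$. By Lemma 5.3, so is the total exceptional weight in its wide cells. At least $5/8$ of the positive weight therefore lies on exceptional inputs in narrow cells. Let $S$ be the set of addresses of these positive inputs. Lemma 5.3 gives $|S|\le k$.

Since $g_a=1$ on $S$, every negative input with address in $S$ is regular. Such inputs carry at most $1/8$ of the negative weight. Let $\psi=\sum_i\lambda_ih_i$ be given by Lemma 5.4 with $\sigma=1$. Then
$$\mathbf E_1\psi-\mathbf E_0\psi\ge\alpha\Big(\frac58-\frac18\Big)-\frac\alpha4=\frac\alpha4.$$
As $\sum_i\lambda_i\le2$, some $h_i$ has advantage at least $\alpha/32=\gamma$. If $w_0>w_1$, we exchange the roles of the labels and take $\sigma=-1$. □(Lemma 5.5)

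Theorem 4.2(a) now follows from Lemmas 5.1 and 5.5 and Equation (4).

### 5.3 Effects of Larger Unions on the Target.

We turn to Theorem 4.2(b). An *atom* is a cell of positive probability that fixes every function in $F$. There are at most $2^n$ atoms. None is mixed, because every node function would have advantage zero on it.

We would like to imitate an arbitrary distribution by a few sampled atoms, as in [1, 10]. The obstacle is that atoms enter a union with their own probabilities, which may differ enormously. We therefore sort them. For $i\ge0$, a *level* consists of the atoms with a given label and with probability in $(2^{-i-1},2^{-i}]$. Balancing removes any difference in scale between a positive level and a negative one. Let
$$r=\lceil384\ln(2n+5)/\gamma^2\rceil,$$
and take $C$ large enough that $k\ge4r$.

**Lemma 5.6** *Let $A$ be a positive level and $A'$ a negative level, each with at least $r$ atoms. There are a convex combination $\phi$ of functions in $F$ and a number $\theta$ such that $\phi\ge\theta+\gamma$ on all but $r$ atoms of $A$, and $\phi\le\theta$ on all but $r$ atoms of $A'$.*

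**Proof:** Call a distribution on atoms *smooth* if no atom has probability above $1/r$. Let $D$ be a smooth distribution on $A$. Let $i$ be the index of $A$, and put $\omega(x)=2^{i+1}P(x)\in(1,2]$. Form a random set $V$ by including each $x\in A$ independently with probability $rD(x)/\omega(x)\le1$.

The sum $\sum_{x\in V}\omega(x)$ has mean $r$. For $h\in F$, the sum $\sum_{x\in V}\omega(x)h(x)$ has mean $r\,\mathbf E_Dh$. The size $|V|$ has mean at most $r$. Each of these is a sum of independent terms in $[0,2]$, so by Bernstein's inequality it deviates from its mean by more than $\gamma r/8$ with probability at most $2e^{-\gamma^2r/384}<1/(n+2)$. Hence some nonempty $V$ has $|V|\le2r$ and
$$\big|\Pr[h=1\mid V]-\mathbf E_Dh\big|\le\frac{\gamma/4}{1-\gamma/8}\le\frac\gamma2\quad\text{for all }h\in F.$$

Construct $V'$ in the same way from a smooth distribution $D'$ on $A'$. The $k$-Leaf Assumption for $V\cup V'$ gives $h\in F$ with $\mathbf E_Dh-\mathbf E_{D'}h\ge2\gamma-\gamma=\gamma$. Pairs of smooth distributions form a compact convex set. By the minimax theorem, a single convex combination $\phi$ has $\mathbf E_D\phi-\mathbf E_{D'}\phi\ge\gamma$ for all such pairs.

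Now take $D$ uniform on the $r$ atoms of $A$ where $\phi$ is smallest, and $D'$ uniform on the $r$ atoms of $A'$ where $\phi$ is largest. The lemma holds with $\theta=\mathbf E_{D'}\phi$. □(Lemma 5.6)

**Proof of Theorem 4.2(b):** Let $L=n+\lceil\log_2(4/\epsilon)\rceil$. The levels with index at least $L$ have total probability at most $\epsilon/4$, and we ignore them. Of the remaining atoms, we list in a table, with their labels, those in levels of size below $r$ and those excepted by Lemma 5.6 for some pair of levels. The table has $O(rL^2)$ entries of $n+1$ bits each.

On all other remaining atoms, $f$ agrees with
$$\bigvee_{A}\ \bigwedge_{A'}\ \big[\phi_{A,A'}>\theta_{A,A'}\big],$$
where $A$ and $A'$ range over the remaining positive and negative levels of size at least $r$. Indeed, a positive atom passes every test involving its own level. A negative atom fails, in each conjunction, the test involving its own level.

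Because of the gap $\gamma$, all coefficients and thresholds can be rounded to multiples of $\gamma/(4n)$ while preserving these separations. The table and formula thus take $B=O(nrL^2)$ bits.

The learner returns the hypothesis of this form with least error on the sample. By the multiplicative Chernoff bound, $O((B+\ln(1/\delta))/\epsilon)$ examples ensure the following with probability $1-\delta$: the hypothesis above has sample error below $\epsilon/2$, and every hypothesis with true error above $\epsilon$ has sample error above $\epsilon/2$. □(Theorem 4.2(b))

### 5.4 Finishing Up: The Matching Recurrence.

It remains to show that **TopDown** attains the exponent $\kappa$. Let $s=\kappa/(\kappa+1)$, so that $2^{1-s}\rho^s=1$. The first inequality below is a standard estimate in boosting (see [14]).

**Lemma 5.7** *Suppose that some $h\in F$ has advantage at least $\gamma$ at $\ell$, and let $\ell_0,\ell_1$ be the children under the best split of $\ell$. Then*
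$$Z(\ell_0)+Z(\ell_1)\le\rho Z(\ell)\qquad\text{and}\qquad Z(\ell_0)^s+Z(\ell_1)^s\le Z(\ell)^s.$$

**Proof:** Write the probabilities that $h=1$ on the positive and negative examples at $\ell$ as $\sin^2\xi$ and $\sin^2\zeta$, with $\xi,\zeta\in[0,\pi/2]$. Splitting by $h$ multiplies the contribution $Z(\ell)$ by
$$\sin\xi\sin\zeta+\cos\xi\cos\zeta=\cos(\xi-\zeta).$$
Since $2\gamma\le\sin^2\xi-\sin^2\zeta\le\sin(\xi-\zeta)$, this factor is at most $\rho$. The best split does at least as well. By concavity, $Z(\ell_0)^s+Z(\ell_1)^s\le2^{1-s}(\rho Z(\ell))^s=Z(\ell)^s$. □(Lemma 5.7)

Both inequalities are trivial at a leaf that is not mixed. Under the Leaf Assumption we therefore have $\sum_\ell Z(\ell)^s\le1$ at all times. It follows that $G_t\le\max_\ell Z(\ell)^{1-s}$, so some leaf has $Z(\ell)\ge G_t^{\kappa+1}$. Comparing the chosen split with the best split of this leaf gives
$$G_{t+1}\le G_t\big(1-(1-\rho)G_t^\kappa\big).\tag{5}$$
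As long as $G_{t+1}>0$, the inequalities $(1-x)^{-\kappa}\ge1+\kappa x$ and $\ln(1/\rho)\le(1-\rho)/\rho$ yield
$$G_{t+1}^{-\kappa}\ge G_t^{-\kappa}+\kappa(1-\rho)\ge G_t^{-\kappa}+\rho\ln2.$$
Thus $2\epsilon_t\le G_t\le(\rho t\ln2)^{-1/\kappa}$, which is the first claim of Theorem 4.1(c). The claim about samples is Theorem 5.8 of the Appendix.

## Appendix

Unlike the usual Weak Hypothesis Assumption, the Leaf Assumption need not pass from $P$ to the empirical distribution. This is the reason for the stopping rule.

**Theorem 5.8** *With the stopping rule,* **TopDown** *satisfies the sample bound of Theorem 4.1(c).*

**Proof:** It suffices to obtain error $2\epsilon$ for $\epsilon\le1/4$. Let $\eta=\gamma/(2\ln(1/\epsilon))$, and let $\rho',\kappa',s'$ correspond to the advantage $\gamma-\eta$. Put
$$\theta=\epsilon^{\kappa'+1},\qquad J=\lceil\ln(1/\theta)/\ln(1/\rho')\rceil.$$
For fixed $\gamma$ we have $\kappa'=\kappa+O(\eta)$, so $\theta=\Omega(\epsilon^{\kappa+1})$ and $J=O(\ln(1/\epsilon))$. Call a cell *heavy* if it contains at least $\theta m$ examples of each label. The algorithm splits only heavy leaves, and halts when none remains.

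There are at most $(2n+1)^J$ cells defined by at most $J$ conditions. For each such cell and each label, condition on the number of examples present and apply Hoeffding's inequality. Except with probability $4n(2n+1)^Je^{-2\eta^2\theta m}\le\delta/2$, all empirical advantages on the heavy ones among these cells are within $\eta$ of the true advantages. Lemma 5.7 then applies to these cells, with advantage $\gamma-\eta$ and with $Z$ computed from the sample.

By induction, a node at depth $j\le J$ has $Z\le(\rho')^j$. A heavy node has $Z\ge2\theta$, so no node at depth $J$ is heavy. The sum of $Z^{s'}$ over any one depth is at most $1$. The tree therefore has at most $t=J\theta^{-s'}=J\epsilon^{-\kappa'}$ internal nodes.

The sample error contributed by a final leaf is at most $\min(\theta,Z)\le\theta^{1-s'}Z^{s'}=\epsilon Z^{s'}$, so the total is at most $\epsilon$. There are at most $(n+2)^{2t+1}$ trees with at most $t$ internal nodes. One with true error above $2\epsilon$ has sample error at most $\epsilon$ with probability at most $e^{-\epsilon m/4}$. For the stated $m$, the union bound over these trees is at most $\delta/2$. □(Theorem 5.8)

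Our last result uses Talagrand's inequality [15], in the following form. Let $A$ be a subset of the uniform cube, let $v=\Pr[A](1-\Pr[A])>0$, and let $e(x)$ be the number of neighbors of $x$ in $A$ if $x\notin A$, and $0$ otherwise. Then $\mathbf E\sqrt e=\Omega(v\sqrt{\ln(1/v)})$, with an absolute constant.

**Theorem 5.9** *There is a constant $c>0$ such that the following holds for $\gamma\le c$ and $\epsilon\le\gamma^2$. For some $n=O(\ln(1/\epsilon)/\gamma^2)$, with $P$ uniform on $\{\pm1\}^n$ and $F$ the variables, there is a $(1/\epsilon)^{c/\gamma^2}$-hard collection of monotone targets satisfying the Leaf Assumption with advantage $\gamma$.*

**Proof:** Let $W\ge2$ be an integer and let $n$ be even. Read $x$ as the steps of a walk from $0$, which stops on reaching $W$ or $-W$, or else after $n$ steps. The target $f=f_g$ is $1$ if the final position is positive and $0$ if it is negative. On the remaining inputs, which we call *ties*, it takes arbitrary values $g$.

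Let $f^*$ be the target that labels all ties $1$. Raising the sequence of partial sums pointwise cannot decrease $f^*$. Raising one coordinate of a tie gives a positive final position, and lowering one gives a negative position. Hence every $f_g$ is monotone.

Fix a mixed cell, and take all probabilities within it. A free variable $x_i$ has advantage $\mathbf E[fx_i]/(4\,\mathrm{Var}f)$. We will show that some advantage is $\Omega(1/W)$. Let $x_j$ be the first free variable. We begin by proving
$$\mathbf E[f^*x_j]=\Omega(\mathrm{Var}f^*/W).\tag{6}$$

Let $V$ be the event that $x_j$ is pivotal for $f^*$, so that $\mathbf E[f^*x_j]=\Pr[V]/2$. Let $A$ be the event that $f^*=1$ after $x_j$ is set to $-1$, and define $v$ and $e$ from $A$ as above. Since $v\ge\mathrm{Var}f^*-\Pr[V]/2$, it suffices to show $\Pr[V]=\Omega(v/W)$, and we may assume $v>0$.

If $e(x)>0$, then $x\notin A$, but raising some later variable puts $x$ in $A$. Raising $x_j$ from $-1$ to $1$ instead lifts the partial sums at least as much, so $x\in V$. By the Cauchy–Schwarz and Talagrand inequalities,
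$$\Pr[V]\cdot\mathbf E e\ge(\mathbf E\sqrt e)^2=\Omega(v^2\ln(1/v)).\tag{7}$$

To bound $\mathbf Ee$, set $x_j=-1$, and let $T$ be the sum of the later free variables that are read before the walk stops. Then $\mathbf ET=0$. Since $A$ is monotone and is determined by the variables read,
$$\mathbf Ee=\sum_{i\text{ free}}\mathbf E[\mathbf 1_Ax_i]=\mathbf E[\mathbf 1_AT]=-\mathbf E[\mathbf 1_{A^c}T].$$
For the walk to survive a block of $100W^2$ free steps, their sum must fall in an interval of length $2W$ determined by the past and the fixed variables. This has probability at most $1/2$. So more than $\lambda W^2$ free variables are read with probability at most $2^{-\lfloor\lambda/100\rfloor}$. Applying Azuma's inequality to the first $\lambda W^2$ gives
$$\Pr[|T|>\lambda W]\le2^{-\lfloor\lambda/100\rfloor}+2e^{-\lambda/2}.$$
Integrating this tail over the less likely of $A$ and $A^c$ yields $\mathbf Ee=O(Wv\ln(1/v))$. With (7), this proves (6).

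We now pass from $f^*$ to $f$. All ties in the cell have the same number of free variables equal to $-1$. By negating inputs and labels at the outset if necessary, we may assume that this is at least half of the free variables. Let $\mu$ be the probability of a tie labeled $0$. At such a tie, every variable equal to $-1$ is pivotal, so some free variable has $\mathbf E[fx_i]\ge\mu/2$.

On the other hand, $f$ and $f^*$ differ with probability $\mu$. So (6) gives $\mathbf E[fx_j]\ge c'\,\mathrm{Var}f/W-2\mu$ for an absolute constant $0<c'\le1$. The larger of these two bounds is at least $c'\,\mathrm{Var}f/(5W)$. The Leaf Assumption therefore holds with advantage $\gamma$ for $W=\lfloor c'/(20\gamma)\rfloor$.

Finally, the transition matrix of the walk on the positions $|y|<W$ is symmetric. It has eigenvalue $\cos(\pi/2W)$, with unit eigenvector $W^{-1/2}\cos(\pi y/2W)$. As $n$ is even, every eigenvalue contributes nonnegatively to the return probability. A uniform input is thus a tie with probability at least
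$$\cos^n(\pi/2W)/W\ge e^{-2n/W^2}/W.$$
Choose the largest even $n$ for which the right side is at least $8\epsilon$. Since $\epsilon\le\gamma^2$, we have $n=\Theta(\ln(1/\epsilon)/\gamma^2)$. By Lemma 5.1 the collection is $8\epsilon2^n$-hard, and $8\epsilon2^n=(1/\epsilon)^{\Omega(1/\gamma^2)}$. □(Theorem 5.9)
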